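# BAYES ESTIMATES OF MIXING DISTRIBUTIONS UNDER NON-CONJUGATE PRIORS ON MOMENT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let $q_1,q_2,\dots$ be continuous non-negative functions on $[0,1]$ with $\sum_xq_x(t)\le1$, and for a finite measure $G$ put $q_x(G)=\int q_x\,dG$. A sum below one is allowed in order to include the geometric family, which degenerates at an endpoint. The observations $X_1,X_2,\dots$ are independent with

$$P(X=x)=\lambda_x=q_x(G_0),\qquad \sum_x\lambda_x=1, \tag{1}$$

where $G_0$ is an unknown member of the weakly compact set $\mathcal G$ of distributions on $[0,1]$. The family is assumed identifiable: the numbers $q_x(G)$ determine $G$. A prior on $\mathcal G$ is *consistent* at $G_0$ if the posterior probability of each neighborhood of $G_0$ tends to one almost surely.

Rolph [12] introduced the prior $\nu$ under which each moment of $G$ is uniform on the range left by the earlier moments. His main result is that $\nu$ is consistent at every $G_0$, and his Theorem 6 asserts the same when each moment is reweighted by a positive density. Both rest on his Theorem 2, whose proof treats the posterior given truncated observations as a marginal of the true posterior. That step is invalid, and the counterexample of Freedman [5] contradicts the theorem.

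Later work on mixtures includes [9], [2], [17] and [11]. The standard general criterion is that of Schwartz [13], which requires positive prior mass on Kullback–Leibler neighborhoods; see [7]. No prior meets it for all continuous families and all $G_0$ (Section 6). Freedman's tail-free priors need no such condition, and exact posterior exponents are known for Dirichlet priors [6], but these results concern direct observations. A recent theorem of Nakano, Trinh and Trinh [10] implies that $\nu$ is a Dirichlet process. Our main concern is with priors on moments that lack this structure.

We prove the following.

* **Theorem 1.** Consistency holds for every continuous family and every $G_0$ when the canonical moments form a Markov chain whose transition density is bounded below and whose log transition density has Lipschitz constant below $1/8$ in logit coordinates. The exact exponential rate of the posterior is also found. The class contains $\nu$, and its other members are singular to $\nu$.
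* **Theorem 2.** Under a Dini condition on the family, a weak lower bound on the prior suffices, with no Markov property or smoothness.
* **Theorems 3 and 4.** No weaker concave modulus of continuity can replace the Dini condition in Theorem 2, and Theorem 6 of [12] is false.

We do not know whether the restriction to $1/8$ in Theorem 1 is necessary.

Section 2 describes the priors and Section 3 the estimates. Sections 4 and 5 prove the two positive theorems, and Section 6 gives the counterexamples.

## 2. The prior distributions on moment space

Let $G$ have infinite support and moments $m_k$, and let $[\underline m_k,\overline m_k]$ be the range of the $k$th moment given the earlier ones. The canonical moments and their logits are

$$p_k=\frac{m_k-\underline m_k}{\overline m_k-\underline m_k},\qquad y_k=\log\frac{p_k}{1-p_k}.$$

For a finite measure $\mu$ with total mass $|\mu|$, they are defined to be those of $\mu/|\mu|$.

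We use the following facts from [3]. Every sequence in $(0,1)^\infty$ is the canonical sequence of exactly one $G$. The moment $m_k$ is a polynomial in $p_1,\dots,p_k$, and $\overline m_k-\underline m_k\le4^{1-k}$. With $\zeta_1=p_1$ and $\zeta_k=(1-p_{k-1})p_k$,

$$\int\frac{dG(t)}{1-tz}=\cfrac1{1-\cfrac{\zeta_1z}{1-\cfrac{\zeta_2z}{1-\cdots}}},\qquad 0\le z<1. \tag{2}$$

Finally, let $N_j(\sigma)$ be the minimum of $\int P^2d\sigma$ over monic polynomials of degree $j$. The Hankel formulas for $\underline m_k$ and $\overline m_k$ give

$$y_{2j}(\mu)=\log\frac{N_j(\mu)}{N_{j-1}(t(1-t)\mu)},\qquad y_{2j+1}(\mu)=\log\frac{N_j(t\mu)}{N_j((1-t)\mu)}. \tag{3}$$

Under $\nu$ the $p_k$ are independent and uniform. The next lemma is a limiting case of [10], and the measure $\alpha$ appears in [4].

**LEMMA 1.** *The prior $\nu$ is the Dirichlet process whose base measure $\alpha$ has total mass one and density*

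$$\frac1{t(1-t)\{\pi^2+\log^2(t/(1-t))\}}\ \ge\ \frac4{\pi^2}.$$

PROOF. By (2), the Jacobi matrix in Theorem 4.4 of [10] is that of a measure with independent canonical moments, alternately Beta$(c+a,c+b)$ and Beta$(c,c+a+b)$. That theorem says that for $a,b,c>0$ this measure is a Dirichlet process of mass $c$.

Take $c=1$ and let $a,b\downarrow0$. The laws converge weakly to $\nu$, and their mean measures converge to $\alpha=\int G\,d\nu$. A Dirichlet process of mass one depends weakly continuously on its base measure [7, Chapter 4], so $\nu$ is Dirichlet with base measure $\alpha$.

Since $m_1$ is uniform, the identity of Cifarelli and Regazzini [1] reads

$$\log\frac z{z-1}=\exp\Big\{-\int\log(z-t)\,d\alpha(t)\Big\}.$$

Hence $\int(z-t)^{-1}d\alpha=\{z(z-1)\log(z/(z-1))\}^{-1}$. Stieltjes inversion gives the stated density, which integrates to one. The lower bound follows from $1/\{t(1-t)\}=4\cosh^2(y/2)\ge4+y^2$, where $y$ is the logit of $t$. ∎

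Two standard representations [7] are therefore available.

**(A)** Under $\nu$, $G=\Gamma/|\Gamma|$, where $\Gamma=\sum u_i\delta_{t_i}$ and the $(t_i,u_i)$ form a Poisson process with intensity $d\alpha(t)\,u^{-1}e^{-u}du$. The mass $|\Gamma|$ is standard exponential and independent of $G$.

**(B)** Under $\nu$, for each $N$,
$$G=\sum_{l\le N}W_l\delta_{\theta_l}+\Big(1-\sum_{l\le N}W_l\Big)G''$$
with $G''\in\mathcal G$. The $\theta_l$ are independent with law $\alpha$. The vector $W$ is independent of them and has density at least one on $\{W_l\ge0,\ \sum W_l\le1\}$.

**DEFINITION.** Fix $r\ge0$. Let $p_1,\dots,p_r$ be independent and uniform, and for $k>r$ let $p_k$ have conditional density $\varphi(p_{k-r},\dots,p_k)$ given the past. Write $f$ for $\log\varphi$ as a function of the $r+1$ logits. The resulting prior is a *regular Markov prior* if $\inf\varphi>0$ and

$$|f(y)-f(y')|\le\sum_{i=0}^r\ell_i|y_i-y_i'|,\qquad \ell:=\sum_i\ell_i<\tfrac18. \tag{4}$$

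EXAMPLES. One may take $r=0$ and $\varphi(p)\propto e^{\theta p}$ with $|\theta|<1/2$. One may also take $r=1$ and $\varphi(p',p)=1+\theta(2p'-1)(2p-1)$ with $|\theta|<1/9$.

Put

$$\Phi_K(\mu)=\sum_{k=r+1}^Kf(y_{k-r}(\mu),\dots,y_k(\mu)),\qquad d\nu_K=e^{\Phi_K}d\nu .$$

A regular Markov prior $\xi$ agrees with $\nu_K$ on the first $K$ moments, so $\nu_K\to\xi$ weakly. Unless $\varphi\equiv1$, the ratio $\Phi_K/K$ has a negative limit $\nu$-almost surely, so $\xi$ is singular to $\nu$.

When $r\ge2$ and $\varphi\not\equiv1$, $\xi$ is not a Dirichlet process of any kind. Indeed, for a Dirichlet process the law of $(m_1,m_2)$ determines the total mass, and then by [1] the base measure.

The next lemma bounds the effect of two operations on the whole canonical sequence.

**LEMMA 2.** *Let $\mu$ be a finite, purely atomic measure with infinitely many atoms, all in $(0,1)$.*

(a) *If the finite measure $\mu'$ is obtained by multiplying the masses of the atoms by factors $b_i\ge1$, then*

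$$\sum_{j\ge1}|y_j(\mu')-y_j(\mu)|\le4\sum_i\log b_i .$$

(b) *Let $s_1,\dots,s_k$ be distinct atoms, with masses $\gamma_l$ and Vandermonde determinant $V$. If $\mu^\circ=\prod_l(t-s_l)^2\,\mu$, then*

$$\sum_{j\ge1}|y_{j+2k}(\mu)-y_j(\mu^\circ)|\le4\log\frac{|\mu|^k}{V^2\prod_ls_l(1-s_l)\gamma_l}.$$

PROOF. Let $\sigma$ be any of the four measures in (3), and let $\sigma'$ and $\sigma^\circ$ be its counterparts. By Heine's formula [15, Chapter 2], the product $D_J(\sigma)=\prod_{j=0}^JN_j(\sigma)$ is a sum over all sets of $J+1$ atoms. Each set contributes the product of its masses times its squared Vandermonde determinant.

In (a), $N_j(\sigma')\ge N_j(\sigma)$ for each $j$, while $D_J(\sigma')\le D_J(\sigma)\prod b_i$. Thus $\sum_j|\log N_j(\sigma')/N_j(\sigma)|\le\sum\log b_i$.

In (b), restricting the minimum to polynomials that vanish at the $s_l$ gives $N_{j+k}(\sigma)\le N_j(\sigma^\circ)$. Keeping only the sets that contain all the $s_l$ gives

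$$D_{J+k}(\sigma)\ge V^2\prod_l\sigma\{s_l\}\;D_J(\sigma^\circ).$$

Therefore

$$\sum_{j\ge0}\Big|\log\frac{N_j(\sigma^\circ)}{N_{j+k}(\sigma)}\Big|\le\log\frac{D_{k-1}(\sigma)}{V^2\prod_l\sigma\{s_l\}} .$$

Here $D_{k-1}(\sigma)\le|\mu|^k$ and $\sigma\{s_l\}\ge s_l(1-s_l)\gamma_l$.

In both cases, add the bounds for the four measures. ∎

## 3. Bayes estimates

For a prior $\xi$, the posterior is

$$\xi(A\mid X^n)=\frac{\int_A\prod_{i\le n}q_{X_i}(G)\,d\xi(G)}{\int\prod_{i\le n}q_{X_i}(G)\,d\xi(G)} .$$

All priors below have full support, so the denominator is positive whenever every $\lambda_{X_i}$ is positive.

For a weighted quadratic loss on the moments, the posterior mean of $G$ is a Bayes estimate. If $\xi$ is consistent at $G_0$, the posterior mean of each $m_j$ converges to $m_j(G_0)$. Hence the posterior mean of $G$ converges weakly to $G_0$. So does any distribution that shares its first $K_n$ moments, provided $K_n\to\infty$. The finitely supported estimates of [12] are constructed by matching moments in this way. It therefore suffices to study the posterior.

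## 4. Consistency

Let $I(G)=\sum_x\lambda_x\log\{\lambda_x/q_x(G)\}\in[0,\infty]$.

**THEOREM 1.** *Let $\xi$ be a regular Markov prior, or have a density with respect to one that is bounded away from zero and infinity. For every continuous identifiable family and every $G_0$ satisfying (1), almost surely*

$$\limsup_n\frac1n\log\xi(F\mid X^n)\le-\inf_FI,\qquad \liminf_n\frac1n\log\xi(O\mid X^n)\ge-\inf_OI \tag{5}$$

*for all closed $F$ and open $O$ in $\mathcal G$. In particular, $\xi$ is consistent at $G_0$, at an exponential rate.*

NOTE. The proof uses only two properties of the data: each $x$ has limiting frequency $\lambda_x$, and no $x$ with $\lambda_x=0$ occurs. It therefore covers stationary ergodic observations as well.

PROOF. A bounded reweighting changes posterior probabilities by bounded factors, so let $\xi$ be regular Markov. The difficulty is to show that a small fraction of rare observations cannot dominate the posterior. Let

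$$L(\mu)=\prod_{j=1}^mq_{x_j}(\mu)$$

be the likelihood of $m\ge0$ arbitrary observations. It is non-decreasing in $\mu$ and homogeneous of degree $m$. By (A),

$$Z_K:=E\{L(\Gamma)e^{\Phi_K(\Gamma)}\}=m!\int L\,d\nu_K .$$

When $Z_K>0$, let $E_K$ denote expectation under the law of $\Gamma$ reweighted by $Le^{\Phi_K}/Z_K$. Again by (A), $E_K|\Gamma|=m+1$.

We shall use Mecke's formula [8, Chapter 4]. For measurable $H\ge0$, with the sum taken over distinct indices,

$$E\sum_{i_1,\dots,i_k}H(\Gamma;u_{i_1},\dots,u_{i_k})=\int EH\Big(\Gamma+\sum_l\gamma_l\delta_{s_l};\gamma\Big)\prod_l\frac{e^{-\gamma_l}}{\gamma_l}\,d\gamma_l\,d\alpha(s_l). \tag{6}$$

**LEMMA 3.** *$E_K\sum_i\sqrt{u_i}\le C_1(m+1)$, where $C_1$ depends only on $\ell$.*

PROOF. Put

$$a(u)=Z_K^{-1}\int E\{(Le^{\Phi_K})(\Gamma+u\delta_t)\}\,d\alpha(t).$$

By (4), Lemma 2(a) and the monotonicity of $L$,

$$a(u)\le(u'/u)^{4\ell}a(u')\qquad\text{for }u\le u'.$$

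By (6), $\int_0^\infty e^{-u}a(u)\,du=m+1$. Restricting this integral to $[1,2]$ shows that $a(1)\le7(m+1)$.

The atoms with $u_i>1$ contribute at most $m+1$ to the required expectation. By (6), the others contribute at most

$$\int_0^1u^{-1/2}a(u)\,du\le a(1)\int_0^1u^{-1/2-4\ell}du .$$

The last integral is finite because $\ell<1/8$. ∎

For $k\ge2$, let $T(t)=\cos\{k\arccos(2t-1)\}$. The extremal points of $T$ divide $[0,1]$ into closed intervals $J_1,\dots,J_k$ of length at most $2/k$. For a probability vector $w$ and $0<\epsilon<1/3$, let

$$U(\epsilon,k,w)=\Big\{(1-2\epsilon)\sum_lw_l\delta_{s_l}+2\epsilon G':\ s_l\in J_l,\ G'\in\mathcal G\Big\}.$$

This set is compact.

**LEMMA 4.** *There is a constant $C_0$, depending only on $\ell$, and a constant $c>0$, depending only on $\epsilon$, $k$ and $\varphi$, such that for every $w$, $m$ and $L$,*

$$\int_{U(\epsilon,k,w)}L\,d\xi\ \ge\ c\,e^{-C_0m/\epsilon}\int L\,d\xi . \tag{7}$$

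It is essential that $C_0$ does not depend on $k$. The idea is to insert one new atom in each $J_l$. By Lemma 2(b), this nearly shifts the canonical sequence, provided the old masses are divided by the square of a polynomial vanishing at the new atoms. We choose that polynomial close to $T$ and damp the division near its zeros.

The use of $\sum\sqrt{u_i}$ to control such singularities is familiar from rank one perturbation theory [14]. The change of weights below is a nonlinear variant of the multiplicative quasi-invariance of the gamma process [16].

PROOF. Write $U=U(\epsilon,k,w)$. Let $c_k$ denote positive constants depending only on $k$ and $\varphi$. We may assume that $\int L\,d\xi>0$, and we take $K>r$ so large that $Z_K>0$.

*Step 1: the new atoms.* Choose $B$ uniformly among the polynomials of degree less than $k$ with $B(0)=0$ and $\sup_{[0,1]}|B|\le1/4$. Independently choose $z$ uniformly in $[-1/4,1/4]$. Put $R=T+B-z$.

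The polynomial $R$ alternates in sign at the extremal points of $T$, so it has exactly one zero $s_l$ interior to each $J_l$. By compactness, $V^2\prod s_l(1-s_l)\ge c_k$. The pair $(B,z)$ is a one-to-one polynomial function of $s$, so $s$ has a bounded density. By Lemma 1, $\alpha^{\otimes k}$ is therefore at least $c_k$ times the law of $s$.

Let $H(\mu)=1_U(\mu/|\mu|)\,L(\mu)\,e^{\Phi_{K+2k}(\mu)}$. Since $\sum u_{i_1}\cdots u_{i_k}\le|\Gamma|^k$, (A) and (6) give

$$(m+k)!\int_UL\,d\nu_{K+2k}=E\{|\Gamma|^kH(\Gamma)\}\ge c_k\,E_R\int e^{-\sum\gamma_l}\,EH\Big(\Gamma+\sum_l\gamma_l\delta_{s_l}\Big)d\gamma . \tag{8}$$

*Step 2: the old atoms.* Fix $R$ and put $d(t)=|R(t)|/2\le1$. Where $d>0$, define an increasing bijection $u\mapsto v$ of $(0,\infty)$ by

$$v=\frac{u(1+u)}{d^2+u}.$$

Put $b=1+u/d^2$. Direct calculation gives

$$0\le v-u\le\frac u{d^2+u}\le\log b,\qquad 1\le\frac u{d^2v}\le b,\qquad \frac1b\le\frac{d\log v}{d\log u}\le1 . \tag{9}$$

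Apply this map to each atom of $\Gamma$, and write

$$\Psi\Gamma=\sum_iv_i\delta_{t_i},\qquad \Xi=\sum_i\log b_i .$$

The process $\Psi^{-1}\Gamma$ is Poisson. Its intensity is that of $\Gamma$ multiplied by

$$\rho=e^{-(v-u)}\,\frac{d\log v}{d\log u}\in[b^{-2},1].$$

It thus has the law of $\Gamma$ thinned with retention probability $\rho$. Given $\Gamma$, the thinning deletes nothing with probability $\prod\rho_i\ge e^{-2\Xi}$. Consequently

$$EH\Big(\Gamma+\sum_l\gamma_l\delta_{s_l}\Big)\ge E\{e^{-2\Xi}H(\tilde\Gamma)\},\qquad \tilde\Gamma=\Psi\Gamma+\sum_l\gamma_l\delta_{s_l}. \tag{10}$$

*Step 3: the size of $\Xi$.* For fixed $B$, $t$ and $u$, the mean of $\log b$ over $z$ is at most

$$2\int_{-\infty}^\infty\log(1+4u/z^2)\,dz=8\pi\sqrt u .$$

This bound does not involve $k$. Put $M=2(1+8\pi C_1)(m+1)+2k$ and $\mathcal A=\{|\Gamma|+\Xi\le M\}$. Lemma 3 and Markov's inequality give

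$$E_RE\{1_{\mathcal A}\,L(\Gamma)e^{\Phi_K(\Gamma)}\}\ge Z_K/2 . \tag{11}$$

*Step 4: comparison.* Restrict $\gamma$ to the unit cube $\prod_l[Mw_l/\epsilon+1,\ Mw_l/\epsilon+2]$, and suppose that $\mathcal A$ holds. By (9), $|\Psi\Gamma|\le M$, so

$$|\tilde\Gamma|\le M/\epsilon+2M\le3M/\epsilon .$$

The normalized mass at $s_l$ is then at least $w_l/(1+2\epsilon)$, so $\tilde\Gamma/|\tilde\Gamma|\in U$. Also $\tilde\Gamma\ge\Gamma$, so $L(\tilde\Gamma)\ge L(\Gamma)$.

Apply Lemma 2(b) to $\tilde\Gamma$. The measure $\tilde\Gamma^\circ$ is proportional to $d^2\Psi\Gamma$. By (9), $\Gamma$ is obtained from $d^2\Psi\Gamma$ by multiplying its masses by factors in $[1,b_i]$, so Lemma 2(a) applies too. Together they give

$$\sum_{j\ge1}|y_{j+2k}(\tilde\Gamma)-y_j(\Gamma)|\le4\Xi+4\log\{(3M/\epsilon)^k/c_k\}.$$

The first $2k$ terms of $\Phi_{K+2k}(\tilde\Gamma)$ are bounded below because $\inf\varphi>0$. Comparing the remaining terms with those of $\Phi_K(\Gamma)$ by (4), we obtain

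$$H(\tilde\Gamma)\ge c_k(3M/\epsilon)^{-k}e^{-M}L(\Gamma)e^{\Phi_K(\Gamma)} . \tag{12}$$

Since $\sum\gamma_l\le M/\epsilon+M$, inequalities (8), (10), (11) and (12) yield

$$\int_UL\,d\nu_{K+2k}\ge c_k\,\frac{m!}{(m+k)!}\,(3M/\epsilon)^{-k}e^{-5M/\epsilon}\int L\,d\nu_K .$$

For fixed $k$ and $\epsilon$, the coefficient on the right is at least $ce^{-C_0m/\epsilon}$, where $C_0=10(1+8\pi C_1)+1$. Now let $K\to\infty$. Since $\nu_K\to\xi$ weakly, $L$ is continuous and $U$ is closed, (7) follows. ∎

We return to the theorem. Let $S$ be a finite subset of $\{x:\lambda_x>0\}$, and put

$$\tau=1-\sum_S\lambda_x,\qquad I_S(G)=\sum_S\lambda_x\log\frac{\lambda_x}{q_x(G)} .$$

Since $\log z\le z-1$, we have $I_S\ge-\tau$. If $S_0\subset S$ and the corresponding $\tau_0$ is below $1/e$, the log-sum inequality gives

$$I_S\ge I_{S_0}+\tau_0\log\tau_0 .$$

Each $I_S$ is lower semicontinuous, and $I_S\to I$ as $S$ increases to the support of $\lambda$. It follows that $I$ is lower semicontinuous. By taking a convergent subsequence of minimizers, it also follows that for closed $F$

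$$\liminf_S\ \inf_FI_S\ge\inf_FI . \tag{13}$$

Fix $S$. Let $L$ be the likelihood of the $m$ observations among $X_1,\dots,X_n$ that fall outside $S$, so that $m/n\to\tau$. Put

$$N_n(A)=\Big(\int L\,d\xi\Big)^{-1}\int_AL(G)\prod_{i\le n:\,X_i\in S}\frac{q_{X_i}(G)}{\lambda_{X_i}}\,d\xi(G).$$

Then $\xi(A\mid X^n)=N_n(A)/N_n(\mathcal G)$. Since the frequencies on $S$ converge and $q_x\le1$,

$$\limsup_n n^{-1}\log N_n(A)\le-\inf_AI_S . \tag{14}$$

Next let $I(G_1)<\infty$. Put $w_l=G_1(J_l)$, assigning each common endpoint to one interval. For large $k$, continuity gives $q_x(G)\ge(1-3\epsilon)q_x(G_1)$ for all $x\in S$ and all $G\in U=U(\epsilon,k,w)$. By Lemma 4,

$$\liminf_n n^{-1}\log N_n(U)\ge-I_S(G_1)+\log(1-3\epsilon)-C_0\tau/\epsilon . \tag{15}$$

For the upper bound, use (14) with $A=F$ and (15) with $G_1=G_0$. This gives

$$\limsup_n n^{-1}\log\xi(F\mid X^n)\le-\inf_FI_S-\log(1-3\epsilon)+C_0\tau/\epsilon .$$

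Let $S$ increase, apply (13), and then let $\epsilon\downarrow0$.

For the lower bound, take $G_1\in O$ with $I(G_1)<\infty$. Then $U\subset O$ for all small $\epsilon$ and large $k$. Use (15) for the numerator and (14) with $A=\mathcal G$ for the denominator. Taking the same limits gives $\liminf n^{-1}\log\xi(O\mid X^n)\ge-I(G_1)$. This proves (5).

Finally, $I$ vanishes only at $G_0$, by identifiability. Being lower semicontinuous, it has a positive infimum on each closed set that omits $G_0$. ∎

REMARK. The priors of [12, Section 6] give $m_i$ a conditional density proportional to a positive function $h_i$ on $[\underline m_i,\overline m_i]$. Suppose that the maximal oscillation of $\log h_i$ over intervals of length $4^{1-i}$ is summable in $i$. Such a prior is a bounded reweighting of $\nu$, so Theorem 1 covers it.

## 5. Extension to general priors

We now assume only that, for some $C$,

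$$\xi(E)\ge\{K^{-K}\nu(E)\}^C \tag{16}$$

for all $K\ge2$ and all Borel sets $E$ determined by the first $K$ moments.

This holds whenever the conditional density of $p_k$ given the past is at least $(k+1)^{-C'}$, whatever the dependence. By Hölder's inequality, it also holds for independent canonical moments with any common density $\varphi$ such that $\int_0^1\varphi^{-s}<\infty$ for some $s>0$.

Put

$$\lambda_x(\delta)=\int\inf_{|s-t|\le\delta}q_x(s)\,dG_0(t),\qquad \omega(\delta)=1-\sum_x\lambda_x(\delta).$$

Continuity alone gives $\lambda_x(\delta)\uparrow\lambda_x$ and $\omega(\delta)\downarrow0$ as $\delta\downarrow0$.

**THEOREM 2.** *If $\xi$ satisfies (16) and $\int_0^1\omega(\delta)\,\delta^{-1}d\delta<\infty$, then $\xi$ is consistent at $G_0$, at an exponential rate.*

For the Poisson family with mean in $[0,1]$, the condition holds at every $G_0$. For the geometric family $q_x(t)=(1-t)t^{x-1}$, one has $\omega(\delta)\le\int\min\{1,2\delta/(1-t)\}\,dG_0$. The condition then holds whenever $\int|\log(1-t)|\,dG_0<\infty$.

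PROOF. We first show that almost surely

$$\int\prod_{i\le n}\frac{q_{X_i}(G)}{\lambda_{X_i}}\,d\xi(G)\ge e^{-o(n)} . \tag{17}$$

Let $Y_i$ be the least integer $j\ge1$ with $\lambda_{X_i}(e^{-j})\ge\lambda_{X_i}/2$. Then $P(Y_i>j)\le2\omega(e^{-j})$, so $EY_i<\infty$.

Put $k=\lceil\sqrt n\,\rceil$, and call $i\le n$ *exceptional* if $e^{-Y_i}<2/k$. By the strong law, the sum of $Y_i$ over exceptional $i$ is $o(n)$. Their number $m$ is therefore $o(n/\log n)$.

Partition $[0,1]$ into $k$ equal intervals $J_1,\dots,J_k$, and put $w_l=G_0(J_l)$. For each exceptional $i$, the definition of $Y_i$ provides a point $t_i$ such that $q_{X_i}\ge\lambda_{X_i}/2$ within distance $e^{-Y_i}$ of $t_i$. Add to the list a subinterval of $[0,1]$ with endpoint $t_i$ and length $e^{-Y_i}/2$, and give it weight $w_l=0$.

There are now $N=k+m$ intervals, with lengths $\delta_l$. Put

$$D=\prod_l\frac{\delta_l}{4N},\qquad \rho=\frac D{n^2},\qquad \sigma=\frac{D^2\rho^2}{n^3}.$$

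Both $N\log n$ and $\log(1/\sigma)$ are $o(n)$. From now on $n$ is large.

In representation (B), consider the event that for all $l$

$$\theta_l\in J_l,\qquad \prod_{j\ne l}|\theta_l-\theta_j|\ge D,\qquad W_l\ge\Big(1-\frac2n\Big)w_l+\frac1{nN},\qquad \sum_jW_j\ge1-\sigma . \tag{18}$$

To bound its probability, choose the $\theta_l$ in order of increasing $\delta_l$, each at distance at least $\delta_l/(4N)$ from those already chosen. At least half of $J_l$ remains available at each step, and then $|\theta_l-\theta_j|\ge\delta_j/(4N)$ for all $j\ne l$. By Lemma 1, the conditions on $\theta$ have probability at least $D$. The conditions on $W$ define a set of volume at least $\sigma(2n)^{-N}/N!$. Thus (18) has probability at least $e^{-o(n)}$.

Suppose that $G$ satisfies (18) and that $G'$ has the same first $2N$ moments. Let $P_l$ be the Lagrange polynomial of degree $N-1$ that equals one at $\theta_l$ and zero at the other $\theta_j$. Put $B_l=[\theta_l-\rho,\theta_l+\rho]$; these intervals are disjoint.

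The polynomial $P_l(t)^2\{1-(t-\theta_l)^2/\rho^2\}$ has degree $2N$. It is non-positive off $B_l$, at most $e^{2N\rho/D}\le e^{2/n}$ on $B_l$, and at least $-(D\rho)^{-2}$ on $[0,1]$. Its integrals under $G$ and $G'$ agree. Since $W_l\ge n^{-2}$, it follows that

$$G'(B_l)\ge e^{-2/n}(W_l-n^{-3})\ge(1-3/n)W_l .$$

Hence

$$q_{X_i}(G')\ge\begin{cases}(1-5/n)\,\lambda_{X_i}(2/k),& i\text{ not exceptional},\\ n^{-3}\lambda_{X_i},& i\text{ exceptional}.\end{cases} \tag{19}$$

Let $E$ be the set of $G$ such that every $G'$ with the same first $2N$ moments satisfies (19). Its complement is $\sigma$-compact, so $E$ is Borel. We have shown that $\nu(E)\ge e^{-o(n)}$. By (16), $\xi(E)\ge e^{-o(n)}$.

For fixed $\delta$ and large $n$, the logarithm of the integrand in (17) is, on $E$, at least

$$\sum_{i\le n}\log\max\{1/2,\ \lambda_{X_i}(\delta)/\lambda_{X_i}\}-o(n).$$

The mean of each summand tends to zero with $\delta$. The strong law now gives (17).

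We finish with the testing argument of Schwartz [13]. Let $F$ be closed with $G_0\notin F$. By compactness and identifiability, there are a finite set $S$ and $\eta>0$ such that $\max_S|q_x(G)-\lambda_x|>2\eta$ on $F$. Let $A_n$ be the event that the sample frequency of each $x\in S$ is within $\eta$ of $\lambda_x$. By Fubini's theorem and Hoeffding's inequality,

$$E\Big\{1_{A_n}\int_F\prod_{i\le n}\frac{q_{X_i}(G)}{\lambda_{X_i}}\,d\xi\Big\}\le2e^{-2n\eta^2}.$$

Almost surely $A_n$ holds eventually. By Markov's inequality and the Borel–Cantelli lemma, the integral over $F$ is then eventually below $e^{-n\eta^2}$. Dividing by (17) completes the proof. ∎

## 6. Limits to generalization

We first show that the Dini condition cannot be weakened.

**THEOREM 3.** *Let $\Omega$ be continuous, concave and non-decreasing on $[0,1]$, with $\Omega(0)=0$ and $\int_0^1\Omega(\delta)\,\delta^{-1}d\delta=\infty$. There is a continuous identifiable family of probability distributions, with $\omega\le C\Omega$ for every $G_0$, for which some prior satisfying (16) is inconsistent at $G_0=\delta_{1/2}$.*

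PROOF. Scale $\Omega$ so that $\Omega(1)\le1/4$. Use outcomes $a_j$ and $b_j$ for $j\ge1$, with

$$q_{a_j}(t)=2^{-j-3}(1+t^j),\qquad q_{b_j}(t)=\big[\Omega(2^{-j})-\max\{\Omega(2^{-j-1}),\,\Omega(|t-\tfrac12|)\}\big]^+ .$$

One further outcome receives the remaining probability, which is at least $1/2$.

The outcomes $a_j$ identify all moments. Since $\Omega$ is subadditive, $\omega(\delta)\le2\Omega(\delta)+\delta/2\le C\Omega(\delta)$.

Let $G_1=(\delta_0+\delta_{1/2})/2$, and let $\xi$ be the equal mixture of $\nu$ and the point mass at $G_1$. It satisfies (16) because $\xi\ge\nu/2$.

Under $G_0=\delta_{1/2}$, the event that $X_n=b_j$ for some $j\ge3n$ has probability $\Omega(2^{-3n})$. These probabilities have an infinite sum, so almost surely the event occurs for infinitely many $n$.

For such an $n$, we have $q_{X_n}(G)/\lambda_{X_n}\le G\{|t-\tfrac12|<8^{-n}\}$. By Lemma 1, the $\nu$-mean of the right side is $O(8^{-n})$. Every other ratio $q_{X_i}(G)/\lambda_{X_i}$ is at most $2$. The likelihood ratio therefore has $\nu$-integral $O(4^{-n})$, while its value at $G_1$ is at least $2^{-n}$. Along these $n$, the posterior mass of $\{G_1\}$ tends to one. ∎

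REMARK. The same construction shows why Theorem 1 cannot follow from Schwartz's condition.

Given any prior, choose $t_0$ that is not an atom of its mean measure. Choose $j_n\uparrow\infty$ so that $G\{|t-t_0|<2^{-j_n}\}$ has prior mean at most $8^{-n}$. Take $\Omega$ with $\Omega(2^{-j_n})\ge1/(4n)$, and center the family at $t_0$. Under $\delta_{t_0}$, the integrated likelihood ratio is then at most $4^{-n}$ infinitely often. Positive prior mass on all Kullback–Leibler neighborhoods would instead imply (17).

The last result concerns the reweighted priors of [12, Theorem 6].

**THEOREM 4.** *There are positive continuous $h_1,h_2,\dots$ and a distribution $G_0$ with $m_1(G_0)\le1/4$ such that the corresponding prior satisfies*

$$\xi(m_1<1/2\mid X^n)\to0\quad\text{almost surely}.$$

*This holds for the geometric family. It also holds for a continuous identifiable family that is a probability distribution at every $t\in[0,1]$.*

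PROOF. Let $g_x(t)=(1-t)t^{x-1}$ and $q_x=c_xg_x$ for $x\ge1$. For the geometric family, $c_x=1$. For the second family, take $c_x=\frac12\{\log(x+2)\}^{-1/6}$ and add an outcome $0$ with $q_0=1-\sum_{x\ge1}q_x$. Then $1/2\le q_0\le1$, and $q_0$ is continuous because $c_x\to0$. Both families identify all moments. The factors $c_x$ cancel from the posterior, so we omit them from the likelihood.

*The prior.* Let $M(z)$ be the left side of (2), and let $M_*(z)$ be the same function for the sequence $p_2,p_3,\dots$. From (2),

$$M=\frac{p_1M_*+1-p_1}{1-p_1+p_1(1-z)M_*}\le1+e^{y_1}M_* .$$

Iterate this inequality, using the bound $1/(1-z)$ for every such function, and then let $z\uparrow1$. The result is

$$\int\frac{dG}{1-t}\le1+\sum_{k\ge1}e^{y_1+\dots+y_k} . \tag{20}$$

Take $h_1=1$ and $h_k(m)=\exp\{\Lambda_k(\frac12-m)^+\}$ for $k\ge2$. When $m_1<1/2$, the range of every later moment lies below $1/2$. The conditional density of $p_k$ is then proportional to $\exp\{-\Lambda_k(\overline m_k-\underline m_k)p\}$. The conditional mean of $e^{y_k/2}$ is thus at most $\pi/2$, and it tends to zero as $\Lambda_k\to\infty$. By dominated convergence, we may choose the $\Lambda_k$ successively so that

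$$\int_{m_1<1/2}e^{(y_1+\dots+y_k)/2}\,d\xi\le2^{-k} . \tag{21}$$

*The numerator.* We have $g_x(G)\le1/x$ and $g_x(G)\le4x^{-2}\int(1-t)^{-1}dG$. Taking the geometric mean of these bounds and using (20) and (21) gives

$$\int_{m_1<1/2}g_x(G)\,d\xi\le Cx^{-3/2}.$$

Now let $x=\max_{i\le n}X_i$, suppose that $x\ge3$, and put $A=\prod_{i\le n:\,X_i\ge1}X_i^{-1}$. The integral of the likelihood over $\{m_1<1/2\}$ is at most $CAx^{-1/2}$.

*The denominator.* On the event $m_x\ge3/4$, the ranges of $m_2,\dots,m_x$ lie in $[1/2,1]$. There the first $x$ moments have the same density under $\xi$ as under $\nu$. The likelihood is at least $2^{-n}\prod_{X_i\ge1}g_{X_i}(G)$, which depends only on these moments.

Apply (B) with $N=n+1$, and require that

* $W_{n+1}\ge0.9$ and $\theta_{n+1}\ge1-1/(10x)$;
* $W_i\ge1/(20n)$ for $i\le n$;
* $1/(4X_i)\le1-\theta_i\le1/(2X_i)$ whenever $X_i\ge1$.

Then $m_x\ge0.81$ and $g_{X_i}(G)\ge1/(160nX_i)$. By Lemma 1, each condition on a location has probability at least $c/\log^2x$. The conditions on the weights have probability at least $20^{-n-1}/(n+1)!$. The denominator is therefore at least $A(Cn\log x)^{-4n}$, and

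$$\xi(m_1<1/2\mid X^n)\le Cx^{-1/2}(Cn\log x)^{4n} . \tag{22}$$

*The true distribution.* Let $G_0$ put mass $3/4$ at zero. Let the remaining mass follow the law of $1-e^{-Z}$, where $P(Z>y)=y^{-1/6}$ for $y\ge1$.

The event $y+1\le Z\le2y+2$ has probability at least $cy^{-1/6}$. On it, the outcomes between $e^y$ and $e^{3y+3}$ have total probability at least $cy^{-1/6}$ in either family. Thus $P(X\ge e^y)\ge cy^{-1/3}$ for large $y$.

By the Borel–Cantelli lemma, $\log x\ge n^2$ eventually, almost surely. The right side of (22) then tends to zero. ∎
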